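# Harm-Constrained Policy Transitions under Pairwise Dependence Bounds: Lexical Ordering without Leapfrogging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of people harmed by a change of treatment policy depends on the unidentified joint law of their potential outcomes. Scauda, Freidling and Zhao (2026) gave conditions under which the best change within a worst-case harm budget ranks groups by a priority score and moves them straight to the best treatment. Their dependence restrictions may involve only pairs that contain that treatment. We solve the problem with a separate lower bound on the odds ratio of every pair of treatments, when the marginal laws are known and harm is the loss of a binary status. The welfare outcome and the baseline policy are arbitrary. A priority rule that prices each move by a shortest-path distance is exactly optimal, although the worst-case harm of a given change is NP-hard to approximate. Moving straight to the best treatment can be suboptimal. Conversely, every dependence model with known marginals that always admits baseline-free deterministic optimal rules is equivalent, in the least harm between any two policies, to an odds-ratio model. In these models the least harm equals the largest possible net loss of a latent subgroup. With three outcome levels, or with upper bounds on odds ratios, the optimal gain among $M+1$ treatments is NP-hard to approximate within $M^{1-\varepsilon}$.

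## 1 Introduction

A regulator who withdraws one treatment in favor of another accepts that some patients who would have done well will now do badly. Trials do not reveal how many, because no patient is observed under both treatments. Whether this counterfactual harm should influence decisions is disputed (Mueller and Pearl, 2023; Dawid and Senn, 2023; Sarvet and Stensrud, 2023).

Scauda, Freidling and Zhao (2026) turned the question into a design problem: improve welfare as much as possible, starting from the policy in use, subject to a limit on worst-case harm. Under their conditions the solution is *lexical*, meaning that groups are moved in the order of a score. It is also *leapfrogging*, meaning that anyone who moves goes to the best treatment.

A worst case is only as useful as the knowledge it takes into account. With several treatments, that knowledge is usually uneven. Patients respond similarly to adjacent doses, to drugs with the same mechanism, and to a regimen with and without an added agent. Little can be said about unrelated therapies. The existing theory does not cover such knowledge, because it allows restrictions only between each treatment and the best one. Once other pairs are restricted, the worst cases for different moves compete with each other, and the harm constraint ceases to be linear.

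This article gives the exact solution for a binary harm outcome and any pattern of lower bounds on pairwise dependence. Lexical ordering holds for every such pattern. Leapfrogging depends on the pattern.

### 1.1 Preview of the mathematical results

Let $X\in\mathcal X$ be the covariates and $\mathcal Z=\{0,\dots,M\}$ the treatments, or arms. The current treatment $Z$ is drawn from a baseline policy $d(z\mid x)$. A *policy transition* $\kappa(z'\mid z,x)$ is the conditional law of the new treatment $Z'$.

Each arm has a real potential outcome $Y(z)$, which measures welfare, and a binary potential status $S(z)$. A person is harmed if $S(Z)=1$ and $S(Z')=0$. The case $S=Y$ is the binary-outcome problem of Scauda et al. (2026). The status may also be a separate safety outcome, such as freedom from a serious adverse event.

Unless stated otherwise, we assume the following. All functions of $x$ are measurable.

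- **A1.** $(Z,Z')$ is independent of $(Y(\cdot),S(\cdot))$ given $X$.
- **A2.** $\mathsf E|Y(z)|<\infty$, and $\mu_z(x)=\mathsf E\{Y(z)\mid X=x\}$ and $p_z(x)=\mathsf P\{S(z)=1\mid X=x\}$ are known.
- **A3.** The law $\gamma(x)$ of $S(\cdot)$ given $X=x$ may be any law with these marginals such that, for all $z\ne z'$,
$$P_{11}P_{00}\ \ge\ \theta(z,z',x)\,P_{10}P_{01},\qquad P_{ij}=\mathsf P\{S(z)=i,\,S(z')=j\mid X=x\}.\tag{1}$$

The odds-ratio bounds $\theta(z,z',x)=\theta(z',z,x)\in[0,\infty]$ are arbitrary, with $\infty\cdot0=0$. The values $0$, $1$ and $\infty$ express no restriction, nonnegative correlation and monotone response. Write $\Gamma_\theta$ for the set of families $\gamma=(\gamma(x))_x$ allowed by A3. For a budget $B>0$, the problem is
$$\underset{\kappa}{\text{maximize}}\ \ \mathsf E_\kappa\{Y(Z')\}\quad\text{subject to}\quad\sup_{\gamma\in\Gamma_\theta}\mathrm{PH}_{\kappa,\gamma}\le B,\tag{2}$$
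where $\mathrm{PH}_{\kappa,\gamma}=\mathsf P_{\kappa,\gamma}\{S(Z)=1,S(Z')=0\}$.

Let $D(z,z',x)$ be the largest value of $P_{10}$ that (1) permits for the pair $(z,z')$ considered alone. Let $H(z,z',x)$ be the length of a shortest path from $z$ to $z'$ when the arcs have lengths $D$. Define the priority score
$$\Lambda(z,x)=\max_{z':\,\mu_{z'}(x)>\mu_z(x)}\frac{\mu_{z'}(x)-\mu_z(x)}{H(z,z',x)},\tag{3}$$
where a zero denominator gives $\infty$ and an empty maximum is $0$. A transition is *lexical* for $\Lambda$ if, whenever it leaves a group $(z,x)$ entirely in place, it does the same for every group with a lower score.

**Theorem 1.** *Under A1–A3, problem (2) has an optimal solution that is lexical for the score (3). The score depends on neither the baseline policy nor the budget.*

This follows from Theorem 2, which gives the solution explicitly. Four further theorems describe its scope.

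- When $S=Y$ and the bounds are finite, leapfrogging is optimal for all marginals with a unique best arm, all baselines and all budgets if and only if all pairs have the same bound (Theorem 3).
- With finitely many strata, the least worst-case harm of passing between two policies equals the largest possible net loss of a latent subgroup (Theorem 4).
- Up to equivalence, the classes $\Gamma_\theta$ are the only dependence models with known marginals that always admit baseline-free deterministic optimal rules (Theorem 5).
- Three outcome levels, or upper bounds on odds ratios, make the problem hard even to approximate (Theorem 6).

For an illustration, take $S=Y$, no covariates, and four arms with success probabilities $0.4,0.5,0.6,0.7$. Arms $0,1,2$ are increasing doses of one drug, with $\theta(0,1)=\theta(1,2)=21$. Arm $3$ is a different therapy, and all other bounds are $0$. Then $D(0,1)=D(1,2)=0.05$, and the moves out of arm $0$ are as follows.

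| Destination $z'$ | Gain | $D(0,z')$ | $H(0,z')$ |
|---|---|---|---|
| 1 | 0.10 | 0.05 | 0.05 |
| 2 | 0.20 | 0.40 | 0.10 |
| 3 (best arm) | 0.30 | 0.30 | 0.30 |

Suppose everyone starts on arm $0$ and $B=0.1$. The best leapfrogging transition gains $0.10$. Optimizing with the direct bounds $D$ gains $0.14$. The optimum moves everyone to arm $2$ and gains $0.20$, although nothing was assumed directly about the pair $(0,2)$.

### 1.2 Related work and our contributions

Counterfactual harm has entered policy evaluation through sharp bounds (Kallus, 2022), and policy choice through penalties (Richens et al., 2022; Ben-Michael et al., 2024) and constraints (Li et al., 2023; Wu et al., 2025; Jin and Egami, 2026). The closest work is Scauda et al. (2026), from which we take the transition framework and the notions of lexical ordering and leapfrogging. Their main theorem treats real outcomes under stochastic dominance, subadditive harm and unrestricted dependence. Their Remark 1 extends it to classes that are closed under a monotone recoupling and restrict only pairs containing the best arm. Those pairs form a tree, so their worst cases can be attained together.

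For general collections of pairs, worst-case harm is a multi-marginal transport problem (Gao et al., 2025). Such problems can be NP-hard with pairwise costs (Altschuler and Boix-Adserà, 2021), and Qi and Xiong (2026) show in a related model that pairwise worst cases for harm can be incompatible. Kim (2014) and Côté and Wang (2026) bound the distribution of a single treatment contrast under monotone response. Natarajan et al. (2023) use submodularity to compute certain worst-case expectations under lower bounds on cross moments. These papers bound a fixed quantity, whereas the planner in (2) also chooses which contrasts enter the constraint.

Once each move has a fixed price, allocation is a continuous multiple-choice knapsack problem, whose solution is classical (Sinha and Zoltners, 1979; Sverdrup et al., 2025). Our main contribution is to prove that fixed prices lose nothing in (2). We cannot do so by exchanging a supremum and a sum, because that exchange can be wrong by a factor of order $M$. Instead we construct one admissible joint law under which no transition beats the priority rule. The same construction yields the subgroup representation and, with transport duality, the converse.

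### 1.3 Paper outline

Section 2 constructs the least favorable law. Section 3 solves (2), and Section 4 determines when the solution leapfrogs. Section 5 treats other dependence models, and Section 6 treats general outcomes and computation. Section 7 discusses the implications. The remaining proofs are in the Appendix.

## 2 Chained restrictions and a two-class coupling

We suppress $x$ in this section. Write
$$c_\gamma(z,z')=\mathsf P_\gamma\{S(z)=1,S(z')=0\}.$$
This function vanishes on the diagonal and satisfies the triangle inequality, and $c_\gamma(z,z')-c_\gamma(z',z)=p_z-p_{z'}$.

The $2\times2$ table of a pair is determined by $r=c_\gamma(z,z')$, which lies between $(p_z-p_{z'})_+$ and $\min(p_z,1-p_{z'})$. Restriction (1) reads
$$(p_z-r)(1-p_{z'}-r)\ \ge\ \theta(z,z')\,r\,(p_{z'}-p_z+r).\tag{4}$$
On that interval the left side is nonnegative and nonincreasing. The right side is nondecreasing and starts at zero. Thus (1) is equivalent to $c_\gamma(z,z')\le D(z,z')$, where $D(z,z')$ is the largest $r$ in the interval that satisfies (4). With $D(z,z)=0$, symmetry of $\theta$ gives
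$$0\le D(z,z')\le\min(p_z,1-p_{z'}),\qquad D(z,z')-D(z',z)=p_z-p_{z'}.\tag{5}$$

The shortest-path distance is
$$H(z,z')=\min_{z=z_0,z_1,\dots,z_k=z'}\ \sum_{j=1}^kD(z_{j-1},z_j).$$
It satisfies the triangle inequality, and
$$c_\gamma\le H\le D\qquad\text{for every }\gamma\in\Gamma_\theta.\tag{6}$$

In general no single law attains $H$ on all pairs. The next lemma gives the weaker property that we need.

**Lemma 1 (Two-class coupling).** *Let $D$ be any matrix satisfying (5), and let $v:\mathcal Z\to\mathbb R$ satisfy $v(z)-v(z')\le D(z,z')$ for all $z,z'$. There are binary variables $S(z)$ with means $p_z$ and joint law $\gamma$, and an event $E$, such that $\mathsf P\{S(z)=1,E\}-v(z)$ does not depend on $z$, and*
$$v(z)-v(z')\ \le\ c_\gamma(z,z')\ \le\ D(z,z')\qquad\text{for all }z,z'.$$

*Proof.* Put $f(z)=v(z)-\min v$, $g(z)=p_z-f(z)$ and $e=\max f$. Comparing $z$ with a minimizer of $v$ and using (5) gives $f(z)\le p_z$. Hence $f,g\ge0$. Also, for all $z,z'$,
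$$f(z)+g(z')=f(z)-f(z')+p_{z'}\le D(z,z')+p_{z'}\le1,$$
so $g\le1-e$. With $U$ uniform on $(0,1)$, define
$$S(z)=\mathbf 1\{U<f(z)\}+\mathbf 1\{U>1-g(z)\},\qquad E=\{U<e\}.$$
The first indicator is supported on $E$ and the second on its complement. So $S(z)$ is binary with mean $p_z$, and $\mathsf P\{S(z)=1,E\}=f(z)$.

The identity $a_++b_+=\max(0,a,b,a+b)$ gives
$$\begin{aligned}c_\gamma(z,z')&=\{f(z)-f(z')\}_++\{g(z)-g(z')\}_+\\&=\max\{0,\ f(z)-f(z'),\ g(z)-g(z'),\ p_z-p_{z'}\}.\end{aligned}$$
This proves the lower bound. The first, second and fourth terms of the maximum are at most $D(z,z')$, by (5) and the hypothesis on $v$. For the third,
$$g(z)-g(z')=p_z-p_{z'}+f(z')-f(z)\le p_z-p_{z'}+D(z',z)=D(z,z').\qquad\square$$

Couplings with two comonotone blocks are familiar from the Makarov bounds (Frank et al., 1987). The identity used above is a directed form of the isometry between the planar $\ell_1$ and $\ell_\infty$ norms, which underlies the two-commodity flow theorem of Hu (1963).

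Taking $v=H(\cdot,z')$ in Lemma 1 and using (6) shows that chaining gives the sharp bound for a single move:
$$\max_{\gamma\in\Gamma_\theta}c_\gamma(z,z')=H(z,z').\tag{7}$$

## 3 A general lexical theorem

For a price of harm $\lambda\ge0$, let
$$V_\lambda(z,x)=\max_{z'\in\mathcal Z}\{\mu_{z'}(x)-\lambda H(z,z',x)\}.\tag{8}$$
Among the maximizers, let $T^-_\lambda(z,x)$ be one with the smallest $H(z,z',x)$, and $T^+_\lambda(z,x)$ one with the largest. Break any remaining tie in favor of $z$, and then by the smallest index. All these quantities are measurable, because $D$ is a Borel function of the marginals and $\theta$.

**Theorem 2.** *Under A1–A3, for every baseline policy and every $B>0$ there are $\lambda^*\ge0$ and $\alpha^*\in[0,1]$ with the following properties. Let $\kappa^*$ send $(z,x)$ to $T^+_{\lambda^*}(z,x)$ with probability $\alpha^*$, and to $T^-_{\lambda^*}(z,x)$ otherwise. Then:*

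1. *$\kappa^*$ solves (2).*
2. *Every group with $\Lambda(z,x)>\lambda^*$ is moved entirely, and every group with $\Lambda(z,x)<\lambda^*$ is left entirely in place.*
3. *Every destination $z'$ used in stratum $x$ has $\Lambda(z',x)\le\lambda^*$.*

*Proof.* **Step 1: choosing the price.** Put $b^\pm(\lambda)=\mathsf E\{H(Z,T^\pm_\lambda(Z,X),X)\}$. For fixed $(z,x)$, the function $\lambda\mapsto V_\lambda(z,x)$ is convex and piecewise linear. Its right derivative is $-H(z,T_\lambda^-,x)$, which is zero for large $\lambda$. For $\lambda>0$ its left derivative is $-H(z,T^+_\lambda,x)$.

Since $0\le H\le1$, dominated convergence shows that $b^-$ is nonincreasing and right-continuous, has left limits $b^+$, and tends to zero. Let
$$\lambda^*=\min\{\lambda\ge0:b^-(\lambda)\le B\}.$$

If $\lambda^*=0$, take $\alpha^*=0$. Then $\kappa^*$ is feasible by (6) and gives everyone an arm with the highest conditional mean, so it is optimal.

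If $\lambda^*>0$, then $b^-(\lambda^*)\le B\le b^+(\lambda^*)$. Choose $\alpha^*$ so that $\mathsf E_{\kappa^*}\{H(Z,Z',X)\}=B$. Again $\kappa^*$ is feasible by (6). Writing $V=V_{\lambda^*}$, we have
$$\mathsf E_{\kappa^*}\{Y(Z')\}=\mathsf E\{V(Z,X)\}+\lambda^*B.\tag{9}$$

**Step 2: a least favorable law.** Suppose $\lambda^*>0$. The triangle inequality for $H$ and (8) give
$$V(z',x)-V(z,x)\le\lambda^*H(z,z',x)\le\lambda^*D(z,z',x).$$
Apply Lemma 1 in each stratum with $v=-V(\cdot,x)/\lambda^*$. Its explicit construction is measurable in $x$ and yields $\gamma^*\in\Gamma_\theta$ with
$$\mu_{z'}(x)\le V(z',x)\le V(z,x)+\lambda^*c_{\gamma^*(x)}(z,z')\qquad\text{for all }z,z',x.$$
By A1, every feasible $\kappa$ therefore satisfies
$$\mathsf E_\kappa\{Y(Z')\}\le\mathsf E\{V(Z,X)\}+\lambda^*\mathrm{PH}_{\kappa,\gamma^*}\le\mathsf E\{V(Z,X)\}+\lambda^*B.$$
Together with (9), this proves part 1.

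**Step 3: structure.** Suppress $x$. Arm $z$ is a maximizer in its own problem (8) exactly when $\Lambda(z)\le\lambda^*$. Hence a group with $\Lambda(z)>\lambda^*$ is moved entirely.

If $\Lambda(z)<\lambda^*$, every maximizer $z'$ satisfies $\mu_{z'}-\mu_z=\lambda^*H(z,z')$. This forces $H(z,z')=0$, and the tie rule gives $T^\pm_{\lambda^*}(z)=z$. This proves part 2.

Finally, if $z'$ is a maximizer for $z$, then for every arm $w$,
$$\mu_w-\lambda^*H(z',w)\le\mu_w-\lambda^*H(z,w)+\lambda^*H(z,z')\le\mu_{z'}.$$
So $z'$ is a maximizer in its own problem, which proves part 3. $\square$

Theorem 1 follows, since a group left in place has score at most $\lambda^*$. Computing all the scores in a stratum takes $O(M^3)$ arithmetic operations once $D$ is known, although the unknown law has $2^{M+1}$ cells.

## 4 Priority scores and leapfrogging

We again suppress $x$, and suppose that $\mu$ has a unique maximizer $z^*$. A transition *leapfrogs* if it sends each $z$ only to $z$ or $z^*$.

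**Theorem 3.**

1. *Problem (2) has a leapfrogging solution for every baseline and budget if and only if $z^*$ attains the maximum in (3) for every $z\ne z^*$.*
2. *Let $S=Y$, and fix finite bounds $\theta$ and an arm $z^*$. The property in part 1 holds for all marginals with unique best arm $z^*$ if and only if*
$$\theta(z,z^*)\ge\theta(z,z')\qquad\text{for all }z\ne z^*\text{ and }z'\ne z.\tag{10}$$
*Consequently, it holds for all marginals having a unique best arm, whichever arm that is, if and only if $\theta$ is the same for all pairs.*

Condition (10) says that the best arm is among the most similar alternatives to every other arm. It holds automatically when only pairs containing $z^*$ are restricted. The proof shows that $H(z,z^*)=D(z,z^*)$ under (10), so (3) then reduces to the binary-outcome score of Scauda et al. (2026). Without (10), the optimal transition may stop at a good treatment that resembles the current one, as in Section 1.1.

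## 5 Other dependence models

For a nonempty class $\Gamma$ and two policies $d,d'$, define the *least harm* of passing from $d$ to $d'$ by
$$W_\Gamma(d,d')=\inf_{\kappa:\,d\to d'}\ \sup_{\gamma\in\Gamma}\mathrm{PH}_{\kappa,\gamma}.$$
The infimum is over transitions under which $Z'$ has conditional law $d'$ given $X$. Welfare depends on $\kappa$ only through $d'$, so $W_\Gamma$ determines the trade-off between welfare and harm.

We use the following form of Kantorovich duality.

**Lemma 2.** *Let $c\ge0$ on $\mathcal Z^2$ vanish on the diagonal and satisfy the triangle inequality. For distributions $d,d'$ on $\mathcal Z$,*
$$\min_{\kappa:\,d\to d'}\mathsf E_\kappa\{c(Z,Z')\}=\max\Big\{\sum_z\{d(z)-d'(z)\}v(z):\ v(z)-v(z')\le c(z,z')\ \ \forall z,z'\Big\}.$$

*Proof.* The inequality $\ge$ follows by taking expectations. Linear programming duality gives $\varphi,\psi$ with $\varphi(z)-\psi(z')\le c(z,z')$ such that the minimum equals $\sum d\varphi-\sum d'\psi$. The function $v(z)=\min_{z'}\{\psi(z')+c(z,z')\}$ is admissible and satisfies $\varphi\le v\le\psi$, which gives $\le$. $\square$

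### 5.1 Counterfactual harm and latent subgroups

Call $\Gamma$ *closed under concordance* if, together with any $\gamma$, it contains every $\gamma'$ that has the same conditional marginals and satisfies $c_{\gamma'(x)}\le c_{\gamma(x)}$ for all $x$. Such a model never rules out stronger pairwise agreement.

Examples include $\Gamma_\theta$, lower bounds on the average agreement of several pairs, and upper bounds on the fraction of non-monotone responders pooled across strata. The class need not be a product over $x$, and it need not fix the marginals.

**Theorem 4.** *Assume A1, and let $\mathcal X$ be finite.*

1. *If $\Gamma$ is nonempty, compact, convex and closed under concordance, then for all $d,d'$,*
$$W_\Gamma(d,d')=\max_{\gamma\in\Gamma}\ \max_E\ \big[\mathsf P_\gamma\{S(Z)=1,E\}-\mathsf P_\gamma\{S(Z')=1,E\}\big],\tag{11}$$
*where $Z$ follows $d$, $Z'$ follows $d'$, and $E$ ranges over events determined by $(X,S(\cdot))$.*
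2. *For $\Gamma=\Gamma_\theta$, this quantity equals $\min_{\kappa:\,d\to d'}\mathsf E_\kappa\{H(Z,Z',X)\}$.*

The left side of (11) counts individuals who lose. The right side compares the overall success of two policies within one subgroup, so gains inside the subgroup offset losses. A randomized trial could make that comparison if membership of the subgroup were recorded.

Optimizing the transition is essential. If $d'=d$, the right side is zero, but redrawing everyone's treatment independently can cause harm.

**Remark 1.** With finite $\mathcal X$, add to (2) any constraints on the new policy $d'$, such as cost, capacity or fairness constraints. Add also separate harm budgets for any subsets of $\mathcal X$. Replacing worst-case harm by the linear cost $H$ leaves the set of attainable new policies unchanged. One direction is (6). For the other, replace a feasible transition in each stratum by the $H$-cheapest transition with the same $d'$. Theorem 4(2), applied to that stratum, shows that its cost is at most the worst-case harm of the original transition there.

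### 5.2 A converse

Could a different kind of dependence model also yield rules like (8)? Suppress $x$, and let $\Gamma$ be any nonempty set of laws with marginals $p$. Say that $\Gamma$ *admits priority rules* if, for every $\mu\in\mathbb R^{\mathcal Z}$ and $\lambda>0$, there is a map $T:\mathcal Z\to\mathcal Z$ such that $Z'=T(Z)$ maximizes
$$\mathsf E_\kappa(\mu_{Z'})-\lambda\sup_{\gamma\in\Gamma}\mathrm{PH}_{\kappa,\gamma}\tag{12}$$
over all transitions, for every baseline $d$.

**Theorem 5.** *A nonempty class $\Gamma$ with marginals $p$ admits priority rules if and only if $W_\Gamma=W_{\Gamma_\theta}$ for some odds-ratio lower bounds $\theta$.*

Thus any model that admits priority rules has the same trade-off between welfare and harm as one solved by Theorem 2.

## 6 General outcomes and computational limits

For a general outcome $Y$, Scauda et al. (2026) replace $\mathrm{PH}_{\kappa,\gamma}$ in (2) by $\mathsf E_{\kappa,\gamma}\{h(Y(Z')-Y(Z))\}$, where $h\ge0$ vanishes on $[0,\infty)$. The simplest analog of A3 declares some pairs of potential outcomes comonotone and leaves the others unrestricted.

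The *optimal gain* is the optimal value minus $\mathsf E\{Y(Z)\}$. To approximate a quantity $Q$ within a factor $\rho$ is to output a number in $[Q/\rho,Q]$. All instances in this section have no covariates.

**Theorem 6.** *For every $\varepsilon>0$, each of the following is NP-hard to approximate within $M^{1-\varepsilon}$.*

1. *The optimal gain when $Y\in\{0,1,2\}$, $h$ is any fixed harm function with $h(-1)=1$, and a listed set of pairs is comonotone. This holds even if a best arm stochastically dominates all arms.*
2. *The worst-case harm $\sup_{\gamma\in\Gamma_\theta}\mathrm{PH}_{\kappa,\gamma}$ of a given transition under A1–A3, even if every bound is $0$ or $\infty$.*
3. *The optimal gain when $S=Y$ and A3 is replaced by $P_{11}P_{00}\le\bar\theta P_{10}P_{01}$ on a listed set of pairs, for any fixed $\bar\theta\in[0,\infty)$.*

*In the setting of part 1, there are also instances with arbitrarily large $M$ in which charging each move its own sharp harm bound achieves at most a fraction $32/(M+1)$ of the optimal gain.*

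By part 2, Theorem 2 solves a problem whose constraint is intractable to evaluate. Parts 1 and 3 show that, unless P = NP, the theorem has no efficiently computable extension to three-level outcomes or to two-sided bounds.

For ordinal outcomes, the difficulty comes from a baseline that uses many arms.

**Proposition 1.** *Suppose $Y$ takes $K$ values, the baseline uses $k$ arms, and $h$ is arbitrary. Let $\Gamma\ne\emptyset$ be defined by the marginals and by lower bounds on probabilities $\mathsf P\{Y(z)>s,Y(z')>t\}$. Then the harm-constrained problem is a linear program with a number of variables and constraints polynomial in $M$ and $K^k$.*

## 7 Discussion

Theorem 2 can be read as a rule for revising a formulary. Within each stratum, withdraw the treatments whose scores exceed a common threshold. Send their patients to the remaining treatment with the best welfare net of priced harm. Different withdrawn treatments may have different replacements. The shortest paths also show which assumptions justify the harm bound for each move, so those assumptions can be examined individually.

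Theorem 4 narrows the dispute over counterfactual harm. One planner limits the number of individuals who could be harmed. Another limits the net loss that could fall on an unmeasured subgroup. Under the assumptions of that theorem, and with the same budget, they accept exactly the same new policies. The first planner then has the additional task of choosing who switches.

We have treated the marginals as known. Estimation errors can accumulate along paths, and inference for the scores requires further work. The odds-ratio bounds are sensitivity parameters that a parallel-arm trial cannot verify. Finally, Theorem 6 concerns arbitrary patterns of restrictions. Structured cases with ordinal outcomes, such as a single sequence of doses, may be tractable for every baseline.

## Appendix A. Proofs

### A.1 Proof of results in Section 4

*Proof of Theorem 3.* **Part 1.** Fix $z\ne z^*$ and write $\Delta_{z'}=\mu_{z'}-\mu_z$. Suppose $z^*$ attains the maximum in (3). If $H(z,z^*)=0$, then $z^*$ is the unique maximizer in (8) for every $\lambda$. Otherwise $0<\Lambda(z)<\infty$, and whenever $\Delta_{z'}>0$,
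$$\Delta_{z'}-\lambda H(z,z')\le\Delta_{z'}\{1-\lambda/\Lambda(z)\},$$
with equality at $z^*$. There are three cases.

- If $\lambda<\Lambda(z)$, the unique maximizer is $z^*$.
- If $\lambda>\Lambda(z)$, then $T_\lambda^\pm(z)=z$.
- If $\lambda=\Lambda(z)$, every maximizer has $H(z,z')=\Delta_{z'}/\lambda$. Hence $T^-_\lambda(z)=z$ and $T^+_\lambda(z)=z^*$.

Arm $z^*$ itself is never vacated, so $\kappa^*$ leapfrogs.

Conversely, suppose $z'$ has a strictly larger ratio than $z^*$ in (3). Then $H(z,z^*)>0$. Start everyone on $z$. By (7), a feasible leapfrogging transition gains at most $B\Delta_{z^*}/H(z,z^*)$. Moving a fraction $\min\{1,B/H(z,z')\}$ to $z'$ is feasible, and it gains strictly more when $B$ is small.

**Part 2.** By (4), $D(z,w)$ is nonincreasing in $\theta(z,w)$. It is also nonincreasing in $p_w$. Indeed, when $p_w$ decreases, a previously admissible $r$ either falls below the new lower endpoint $(p_z-p_w)_+$, or remains in the interval and still satisfies (4).

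Under (10), it follows that $D(z,z^*)\le D(z,w)$ for every $w\ne z$. Every path from $z$ to another arm contains an arc out of $z$. Thus $H(z,z^*)=D(z,z^*)\le H(z,z')$ for all $z'\ne z$. Since $z^*$ also has the largest gain, it attains (3).

Suppose (10) fails at $z$, and let $z'$ maximize $\theta(z,\cdot)$ over arms other than $z$. When every marginal equals $1/2$, (4) gives
$$D(a,b)=\frac1{2\{1+\sqrt{\theta(a,b)}\}}>0\qquad(a\ne b).$$
So $(z,z')$ is a shortest arc out of $z$, and the arc $(z,z^*)$ is strictly longer. Every other simple path from $z$ to $z^*$ has at least two arcs of positive length. Hence $H(z,z^*)>H(z,z')>0$.

Now set $p_{z'}=1/2+\eta$ and $p_{z^*}=1/2+\eta+\eta^2$, leaving the other marginals at $1/2$. Each $D(a,b)$ is continuous at $\eta=0$: it is the upper endpoint of its interval if $\theta(a,b)=0$, and otherwise the unique point of equality in (4). As $\eta\downarrow0$, the ratio $\Delta_{z'}/\Delta_{z^*}$ tends to one. For small $\eta$, therefore, $z^*$ does not attain (3).

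Finally, (10) holds for every choice of $z^*$ exactly when each row of $\theta$ is constant off the diagonal. By symmetry, this means that all pairs have the same bound. $\square$

### A.2 Proof of results in Section 5

*Proof of Theorem 4.* **Part 1.** Let $L=\sum_z\{d(z\mid X)-d'(z\mid X)\}S(z)$. By A1, every $\kappa:d\to d'$ satisfies
$$\mathsf E\{S(Z)-S(Z')\mid X,S(\cdot)\}=L.$$
The bracket in (11) is thus $\mathsf E_\gamma(L\mathbf 1_E)$, and its maximum over $E$ is $\mathsf E_\gamma(L_+)$. Jensen's inequality gives
$$\mathrm{PH}_{\kappa,\gamma}=\mathsf E[\{S(Z)-S(Z')\}_+]\ge\mathsf E_\gamma(L_+).$$
This proves $\ge$ in (11).

For the reverse inequality, note that $\mathrm{PH}_{\kappa,\gamma}$ is bilinear on a product of finite-dimensional compact convex sets. The minimax theorem provides $\gamma\in\Gamma$ with $W_\Gamma(d,d')=\min_{\kappa:d\to d'}\mathrm{PH}_{\kappa,\gamma}$. Lemma 2, applied in each stratum to $c_{\gamma(x)}$, gives functions $v_x$ such that $v_x(z)-v_x(z')\le c_{\gamma(x)}(z,z')$ and
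$$W_\Gamma(d,d')=\mathsf E\Big[\sum_z\{d(z\mid X)-d'(z\mid X)\}v_X(z)\Big].$$

The matrix $c_{\gamma(x)}$ satisfies (5) for the marginals of $\gamma(x)$. Use it as $D$ in Lemma 1. We obtain laws $\gamma'(x)$ with the same marginals and $c_{\gamma'(x)}\le c_{\gamma(x)}$, so $\gamma'\in\Gamma$. We also obtain an event $E'$ for which $\mathsf P\{S(z)=1,E'\mid X=x\}-v_x(z)$ is constant in $z$. These constants cancel because $\sum_z(d-d')=0$. Hence
$$W_\Gamma(d,d')=\mathsf E_{\gamma'}(L\mathbf 1_{E'})\le\mathsf E_{\gamma'}(L_+).$$

**Part 2.** The inequality $\le$ follows from (6). For $\ge$, let $v_x$ be optimal in Lemma 2 for the cost $H(\cdot,\cdot,x)$. Lemma 1 gives $\gamma\in\Gamma_\theta$ with $c_{\gamma(x)}(z,z')\ge v_x(z)-v_x(z')$. Every $\kappa:d\to d'$ then has
$$\mathrm{PH}_{\kappa,\gamma}\ge\mathsf E\{v_X(Z)-v_X(Z')\}=\min_{\kappa':\,d\to d'}\mathsf E_{\kappa'}\{H(Z,Z',X)\}.\qquad\square$$

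*Proof of Theorem 5.* Put $H_\Gamma(z,z')=\sup_{\gamma\in\Gamma}c_\gamma(z,z')$.

Suppose first that $W_\Gamma=W_{\Gamma_\theta}$. Taking $d$ and $d'$ to be point masses and using (7) gives $H_\Gamma=H$. By Theorem 4(2), the value (12) of any transition from $d$ to $d'$ is at most
$$\max_{\kappa:\,d\to d'}\mathsf E_\kappa\{\mu_{Z'}-\lambda H(Z,Z')\}\le\mathsf E\{V_\lambda(Z)\}.$$
The map $T_\lambda^-$ attains this bound for every $d$, because $c_\gamma\le H$ on $\Gamma$.

Conversely, suppose $\Gamma$ admits priority rules. The function $H_\Gamma$ satisfies (5) and the triangle inequality. Let $\theta(z,z')$ be the odds ratio of the table with $P_{10}=H_\Gamma(z,z')$, taken to be $\infty$ if $P_{10}P_{01}=0$. By (5), $\theta$ is symmetric. By (4), the resulting $D$ equals $H_\Gamma$, and the triangle inequality gives $H=H_\Gamma$. Thus $\Gamma\subseteq\Gamma_\theta$ and $W_\Gamma\le W_{\Gamma_\theta}$.

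Take any $v$ with $v(z)-v(z')\le H(z,z')$ for all pairs. Set $\mu=-v$, take $\lambda>1$, and let $T$ be the corresponding map. Comparing $T$ with staying in place, for the baseline concentrated at $z$, gives
$$\lambda H(z,T(z))\le\mu_{T(z)}-\mu_z\le H(z,T(z)).$$
Hence $H(z,T(z))=0$ and $\mu_{T(z)}=\mu_z$ for every $z$. The maximum of (12) is therefore $\mathsf E(\mu_Z)$ for every baseline. It follows that every $\kappa:d\to d'$ satisfies
$$\sum_z\{d(z)-d'(z)\}v(z)\le\lambda\sup_{\gamma\in\Gamma}\mathrm{PH}_{\kappa,\gamma}.$$
Let $\lambda\downarrow1$, take the infimum over $\kappa$, and maximize over $v$. Lemma 2 and Theorem 4(2) give $W_{\Gamma_\theta}\le W_\Gamma$. $\square$

### A.3 Proof of results in Section 6

Let $G$ be a graph on $\{1,\dots,n\}$, with independence number $\iota$ and chromatic number $\chi$. By linear programming duality, its fractional chromatic number is
$$\chi_f=\max\Big\{\sum_iy_i:\ y\ge0,\ \sum_{i\in I}y_i\le1\text{ for every independent set }I\Big\}.\tag{13}$$
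We use two published results. First, $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász, 1975). Second, for every $\varepsilon>0$ it is NP-hard to approximate either $\chi$ or $\iota$ within $n^{1-\varepsilon}$ (Zuckerman, 2007).

It therefore suffices to construct, in polynomial time, instances with $O(n)$ arms whose values lie within constant factors of $\chi_f/n$ or $\iota/n$. Below, $y$ denotes a maximizer in (13), so $0\le y_i\le1$.

*Proof of Theorem 6.* **Part 1.** Introduce four arms for each vertex $i$.

| Arm | $\mathsf P(Y=0)$ | $\mathsf P(Y=1)$ | $\mathsf P(Y=2)$ | Mean |
|---|---|---|---|---|
| $s_i$ | 1/4 | 1/2 | 1/4 | 1 |
| $t_i$ | 1/8 | 5/8 | 1/4 | 9/8 |
| $a_i$ | 1/8 | 7/8 | 0 | 7/8 |
| $b_i$ | 3/4 | 0 | 1/4 | 1/2 |

Each $t_i$ stochastically dominates every arm. Let the baseline be uniform on the $s_i$, and let $B=1/n$. Only moves $s_i\to t_j$ have positive gain, and that gain is $1/8$.

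Declare the pairs $(s_i,b_i)$, $(t_i,b_i)$ and $(t_i,a_i)$ comonotone for each $i$. Do the same for $(s_i,a_j)$ whenever $i$ and $j$ are adjacent. Upper level sets of comonotone variables are nested, so almost surely
$$\{Y(s_i)=2\}=\{Y(t_i)=2\},\qquad\{Y(t_j)=0\}\subseteq\{Y(s_i)=0\}\ \text{ for adjacent }i,j.\tag{14}$$

*Lower bound on the gain.* By (14), the move $s_i\to t_i$ causes harm only when $Y(s_i)=1$ and $Y(t_i)=0$. Also by (14), the vertices for which this happens form an independent set. Move $s_i$ to $t_i$ with probability $y_i$, and otherwise leave it in place. The harm is at most $1/n$ under every admissible law, and the gain is $\chi_f/(8n)$.

*Upper bound on the gain.* Fix an independent set $I$. Take disjoint events $R_1,R_2,R_3,R_4$ with probabilities $1/8,1/8,1/8,1/2$, and fair coins $\xi_1,\dots,\xi_n$ that are independent of each other and of these events. Define the outcomes as follows.

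- For $i\in I$, let $Y(t_i)=0$ on $R_1$ and $Y(s_i)=0$ on $R_2\cup R_3$.
- For $i\notin I$, let $Y(t_i)=0$ on $R_2$ and $Y(s_i)=0$ on $R_1\cup R_2$.
- For every $i$, let $Y(s_i)=Y(t_i)=2$ on $R_4\cap\{\xi_i=1\}$. Let these two variables equal $1$ wherever they are not yet defined.
- Let $Y(a_i)=\min\{Y(t_i),1\}$ and $Y(b_i)=2\cdot\mathbf 1\{Y(t_i)=2\}$.

The marginals are correct. Since $I$ is independent, (14) holds, and all the listed pairs are comonotone.

Under this law, a move $s_i\to t_i$ with $i\in I$ loses one unit on $R_1$. A move $s_i\to t_j$ with $j\ne i$ loses one unit on $R_4\cap\{\xi_i=1,\xi_j=0\}$. Each of these events has probability $1/8$. Thus every feasible $\kappa$ satisfies
$$\sum_{i\in I}\kappa(t_i\mid s_i)\le8\ \text{ for every independent }I,\qquad\sum_{i\ne j}\kappa(t_j\mid s_i)\le8.$$
By (13), its gain is at most $(\chi_f+1)/n\le2\chi_f/n$. This proves part 1.

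The same laws, with $I=\{i\}$, show that every move $s_i\to t_j$ has sharp harm bound at least $1/8$. Charging each move its own bound therefore yields a gain of at most $B=1/n$. For the complete graph $\chi_f=n$, so the optimal gain is at least $1/8$. Since $M+1=4n$, this proves the last assertion of the theorem.

**Part 2.** Keep only the arms $s_i,t_i$, with $p_{s_i}=3/4$ and $p_{t_i}=7/8$, and keep the same baseline. Set $\theta(s_i,t_j)=\infty$ for adjacent $i,j$, and set all other bounds to zero. Let $\kappa$ send every $s_i$ to $t_i$.

For adjacent $i,j$, $S(t_j)=0$ implies $S(s_i)=0$ almost surely. So the harmed vertices again form an independent set, and the worst-case harm is at most $\iota/n$. Now take the law of part 1 for a largest independent set $I$, and put $S(z)=\min\{Y(z),1\}$. This law is admissible and has harm $\iota/(8n)$.

**Part 3.** Fix an integer $C\ge\max(\bar\theta,1)$ and let $\eta=1/(4Cn^3)$. Take arms $s_1,\dots,s_n$ with success probability $\eta$, and one arm $t$ with success probability $1-\eta$. Impose the upper bound on $(s_i,s_j)$ for each edge. Let the baseline be uniform on the $s_i$, and let $B=2\eta/n$.

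On each edge $P_{00}\ge1/2$, so $P_{11}\le2C\eta^2$. Outside an event of probability at most $Cn^2\eta^2\le\eta/n$, the successful $s_i$ therefore form an independent set. Moving $s_i$ to $t$ with probability $y_i$ has harm
$$\frac1n\,\mathsf E\Big[\mathbf 1\{S(t)=0\}\sum_iy_iS(s_i)\Big]\le\frac1n\Big(\eta+n\cdot\frac\eta n\Big)=B.$$
Its gain is $(1-2\eta)\chi_f/n\ge\chi_f/(2n)$.

Conversely, fix an independent set $I$. Let the $s_i$ with $i\in I$ succeed exactly when $t$ fails. Let the remaining $s_i$ succeed on pairwise disjoint events on which $t$ succeeds. This law is admissible, so feasibility forces $\sum_{i\in I}\kappa(t\mid s_i)\le2$. By (13), the gain is at most $2\chi_f/n$. $\square$

*Proof of Proposition 1.* Let $\mathcal Z_0$ be the support of the baseline, and let $u$ range over the $K^k$ values of $(Y(z))_{z\in\mathcal Z_0}$. Introduce nonnegative variables $q_u$ and $m_u(z,j)$, representing the probability of $u$ and the joint probability of $u$ and $Y(z)=j$. Require that

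- $\sum_jm_u(z,j)=q_u$ for all $u,z$;
- $\sum_um_u(z,j)=\mathsf P\{Y(z)=j\}$ for all $z,j$;
- $m_u(z,j)=0$ if $z\in\mathcal Z_0$ and $j\ne u_z$.

For each restriction $\mathsf P\{Y(z)>s,Y(z')>t\}\ge\ell$, require
$$\sum_u\min\Big\{\sum_{j>s}m_u(z,j),\ \sum_{j>t}m_u(z',j)\Big\}\ge\ell.$$

Every law in $\Gamma$ gives a solution of this system. Conversely, given a solution, draw $u$ from $q$ and couple all arms comonotonically given $u$. This is conditional comonotonicity in the sense of Jouini and Napp (2004). It attains every minimum in the last display, so the resulting law belongs to $\Gamma$.

The system is polyhedral after adding one variable for each minimum. The expected harm equals
$$\sum_{z\in\mathcal Z_0}\sum_{z'}d(z)\kappa(z'\mid z)\sum_{u,j}m_u(z',j)\,h(j-u_z).$$
Worst-case harm is thus the value of a feasible, bounded linear program whose objective coefficients are linear in $\kappa$. Replacing that program by its dual makes the budget constraint linear in $\kappa$ and the dual variables. $\square$
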